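\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{setspace}
\usepackage{geometry}
\usepackage[english]{babel}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\di}[1]{\langle #1\rangle}

\begin{document}
\title[The nucleolus and voting weights]{Sharp sufficient conditions for the nucleolus of a
majority game to equal its weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\small Consider a majority game with an integer quota and coprime positive integer weights that
take $t\ge 2$ values, the largest being $w_1$. Let $\theta$ be the distance of the relative quota
from $\{0,1\}$. We show that the nucleolus equals the relative weights if every weight occurs more
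than $(w_1-1)/\theta$ times. This replaces the bound $2tw_1^2/\theta$ of Kurz, Napel and Nohn and is
sharp for every $w_1$. A second condition needs no repeated weights. It suffices that
$\theta\Delta\ge 10^4\log_2 w_1$, where $\Delta$ is the least total rounding error incurred when the
weights are scaled down to smaller integers. This condition is sharp up to the constant.
\end{abstract}

\maketitle

\setstretch{1.15}

\section{Introduction}
\label{sec:intro}

\noindent
The \emph{nucleolus} of Schmeidler \cite{Schmeidler} divides the surplus of a cooperative game so
that the largest complaint of any coalition is as small as possible, then the second largest, and so
on. In a \emph{weighted majority game (WMG)} it serves as a measure of voting power, with
foundations in models of vote buying \cite{Young} and of legislative bargaining \cite{Montero06}.
One would therefore like to know when it is simply the vector of relative voting weights, so that
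power can be read off the distribution of votes.

Peleg \cite{Peleg} showed that this is the case for homogeneous representations of constant-sum
games without null players. For general games, Kurz, Napel and Nohn \cite[Prop.~2]{KNN} proved that
nucleolus and relative weights coincide if
\begin{equation}\label{eq:KNN}
\theta\, m^\circ>2t\,w_1^2 .
\end{equation}
Here the weights are integers that take $t$ distinct values, $w_1$ is the largest of them, the
rarest one occurs $m^\circ$ times, and $\theta=\min\{\bar q,1-\bar q\}$ for the relative quota
$\bar q$. Condition~\eqref{eq:KNN} calls for more than $4t^2w_1^2$ players. Its authors note that it
fails whenever some weight is held by a single player, and they suggest that other techniques might
give tighter bounds. Later work has bounded the distance between weights and power \cite{Kurz},
computed the nucleolus in pseudo-polynomial time \cite{Pashkovich}, and characterized proportional
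bargaining payoffs in terms of supply and demand for coalition partners \cite{Montero17}. We know of
no improvement of \eqref{eq:KNN}.

This paper gives two. Both are stated for an integer quota and coprime positive weights that are not
all equal. First, the right-hand side of \eqref{eq:KNN} can be replaced by $w_1-1$, and for no value
of $w_1$ by anything smaller (Prop.~\ref{prop:types}). Second, repetition of weights can be
dispensed with. What matters is the least total error $\Delta$ that arises when the weights are
scaled down and rounded to integers. Our main result is that $\theta\Delta\ge 10^4\log_2w_1$ implies
coincidence (Prop.~\ref{prop:main}). The logarithm cannot be replaced by a function of smaller
order. Conversely, if $\theta\Delta<1/8$ and the quota is not extreme, then coincidence fails at some
quota within distance $w_1$ of the given one (Prop.~\ref{prop:converse}). One consequence concerns
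pairwise distinct weights, of which no integer $d\ge2$ divides more than half. For a fixed relative
quota, a number of players of order $\sqrt{w_1\log w_1}$ is then enough (Cor.~\ref{cor:dense}).

Several of our tools have precedents. Prop.~\ref{prop:types} rests on a rounding argument that is
related to the proximity bound of Aliev, Henk and Oertel \cite{AHO} for knapsack
polyhedra.\footnote{In a study of approximate weightedness, Einy and Haimanko \cite[Lemma~34]{EH} use
class sizes of at least $6w_1$ to find a coalition of given weight, just below half of the total,
that contains between one and two thirds of each class.} Sums of rounding errors like $\Delta$
appear in criteria for all large integers to be subset sums of an infinite set, see
\cite{BS,Cassels}. The proof of Prop.~\ref{prop:main} uses a sumset inequality of Gyarmati, Matolcsi
and Ruzsa \cite{GMR}. It also uses a discrete version of the bound of Bobkov, Chistyakov and G\"otze
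\cite{BCG} on the Fisher information of a sum of three independent variables. The passage from
residue classes to intervals of subset sums follows an idea used by Conlon, Fox and Pham \cite{CFP}.

\section{Nucleolus}
\label{sec:nucleolus}

\noindent
Let $N=\{1,\dots,n\}$ and write $x(S)=\sum_{i\in S}x_i$ for $x\in\R^n$ and $S\subseteq N$. The WMG
$[q;w]$ has $v(S)=1$ if $w(S)\ge q$ and $v(S)=0$ otherwise. We put
\[
W=w(N),\qquad \bar w=w/W,\qquad \bar q=q/W,\qquad \theta=\min\{\bar q,1-\bar q\}.
\]
Unless stated otherwise, \emph{the weights $w_1\ge\dots\ge w_n\ge 1$ are integers, not all equal,
with greatest common divisor~$1$, and $q$ is an integer with $w_1<q<W$.}\footnote{Dividing by the
greatest common divisor and rounding up the quota changes neither the game nor $\bar w$. Equal
weights are settled by symmetry. Each of our two sufficient conditions implies $\theta W>w_1$, and
hence $w_1<q<W$. For zero weights see footnote~\ref{fn:null}.} In particular, $w_1\ge2$.

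An \emph{imputation} is then a vector $x\ge0$ with $x(N)=1$, and the \emph{excess} of $S$ at $x$ is
$e(S,x)=v(S)-x(S)$. The imputations that minimize the largest excess form the \emph{nucleus}
\cite{Montero06}, also known as the least core. The \emph{nucleolus} $x^*$ is the unique imputation
whose decreasingly ordered list of excesses is lexicographically smallest. It lies in the nucleus
and treats players of equal weight equally.

For illustration, let $w=(2,2,2,1,1,1)$. The nucleolus pays some $a$ to each heavy player and some
$b$ to each light one, with $a+b=1/3$. If $q=4$, the minimal winning coalitions receive $2a$ or
$a+2b$. The smaller amount is largest for $a=2b$, so $x^*=\bar w$. If $q=3$, they receive $a+b$,
$2a$ or $3b$. The first amount is constant and the nucleolus equates the other two. This gives
$(a,b)=(1/5,2/15)$, whereas the relative weights are $(2/9,1/9)$.

\section{Results}
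\label{sec:results}

\noindent
We work with the coalitions whose weight is exactly $q$. The following lemma is a variant of
familiar balancedness criteria, see \cite{Kohlberg,Montero17}.\footnote{The proofs are collected in
the Mathematical Appendix.}

\begin{lemma}\label{lem:criterion}
\textnormal{(a)} The nucleus is $\{\bar w\}$, and hence $x^*=\bar w$, if
\begin{equation}\label{eq:star}
\text{for each $c\in\R^n\setminus\{0\}$ with $c(N)=0$, some $S$ has $w(S)=q$ and $c(S)<0$.}
\end{equation}
\textnormal{(b)} If $x^*=\bar w$ and some coalition has weight $q$, then there is a lottery over the
coalitions of weight $q$ that includes every player with probability $\bar q$.
\end{lemma}

Both of our sufficient conditions are proved by verifying \eqref{eq:star}.\footnote{\label{fn:null}So
they remain valid when players of weight zero are added. Indeed, suppose that an imputation $x$ leaves
only $\sigma<1$ to the original players. Applying \eqref{eq:star} to $x-\sigma\bar w$ on these
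players gives a coalition $S$ of weight $q$ with $x(S)\le\sigma\bar q<\bar q$. (If this vector is
zero, any set of original players of weight $q$ will do.) Thus $x$ is not in the nucleus.} The first
involves only $\theta$, $w_1$ and the number $m^\circ$ of players who hold the rarest weight.

\begin{proposition}\label{prop:types}
The nucleus is $\{\bar w\}$, and hence $x^*=\bar w$, if
\begin{equation}\label{eq:types}
\theta\, m^\circ>w_1-1 .
\end{equation}
For all integers $w_1\ge2$ and $k\ge3$ there is a WMG with largest weight $w_1$, relative quota
$\bar q=1/k$ and $\theta m^\circ=w_1-1$ in which $x^*\ne\bar w$.
\end{proposition}

The number of distinct weights has disappeared from the bound, and the dependence on $w_1$ has
become linear. For simple majority games with equally many players of weights 4, 3 and 2,
condition~\eqref{eq:KNN} needs $m^\circ>192$, while \eqref{eq:types} holds for all $m^\circ\ge7$.
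If the quota is not an integer or the weights are not coprime, then $\theta m^\circ\ge w_1$ is
sufficient.\footnote{Divide by the greatest common divisor and let $W'\ge m^\circ$ be the new total
weight. Rounding up the quota changes $\bar q$ by less than $1/W'$. So $\theta m^\circ$ falls by
less than 1, while $w_1$ does not rise.} So all games that satisfy \eqref{eq:KNN} are covered.

Condition~\eqref{eq:types} still fails if one player has a weight that nobody else has. To treat
such games, write $\di{\beta}$ for the distance from $\beta\in\R$ to the nearest integer and define
\begin{equation}\label{eq:Delta}
\Delta=\min_{1\le j<d\le w_1}\ \sum_{i\in N}\Big\langle\frac jd\,w_i\Big\rangle ,
\end{equation}
where $j$ and $d$ are integers. This is the least total rounding error when all weights are
multiplied by a common factor between $1/w_1$ and $1-1/w_1$.\footnote{Allowing real factors $\alpha$
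gives the same minimum, because $\sum_i\di{\alpha w_i}$ is concave between consecutive fractions with
denominator at most $w_1$.} It is small if $w$ is nearly proportional to a vector of smaller
integers. We have
\begin{equation}\label{eq:Deltabounds}
m^\circ/w_1\le\Delta\le W/w_1 .
\end{equation}
The upper bound comes from $j/d=1/w_1$. The lower bound holds because, by coprimality, some
$jw_i/d$ is not an integer, and then every player of weight $w_i$ contributes at least $1/d$.

A large $\Delta$ means that even a small sample of the players can form coalitions whose weights lie
in almost all residue classes. Let $\Sigma(R)=\{w(S): S\subseteq R\}$, and let $\delta_d(R)$ be the
share of residue classes modulo $d$ that contain no element of $\Sigma(R)$.

\begin{lemma}\label{lem:residues}
Let $R$ contain each player independently with probability $\rho\in(0,1]$. Then, for every integer
$1\le d\le w_1$,
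\[
\E\,\delta_d(R)\le\frac{4\log_2 d}{3\rho\Delta}.
\]
\end{lemma}

Such samples can be used to adjust the weight of a cheap coalition to exactly $q$ at little cost.
This leads to our main result.

\begin{proposition}\label{prop:main}
The nucleus is $\{\bar w\}$, and hence $x^*=\bar w$, if
\begin{equation}\label{eq:main}
\theta\,\Delta\ge10^4\,\log_2w_1 .
\end{equation}
\end{proposition}

We have not optimized the constant, and for assemblies of moderate size Prop.~\ref{prop:types} is
the more useful result. By \eqref{eq:Deltabounds}, Prop.~\ref{prop:main} recovers it up to a factor
of order $\log w_1$. But unlike $m^\circ$, the quantity $\Delta$ cannot fall when players with
arbitrary weights up to $w_1$ join the game. In fact, diversity of weights helps.

\begin{corollary}\label{cor:dense}
Suppose that no weight occurs more than $\mu$ times and that no integer $d\ge2$ divides the weights
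of more than $n/2$ players. Then $\Delta\ge n^2/(64\mu w_1)$. Hence $x^*=\bar w$ if
\[
\theta\,n^2\ge 64\cdot10^4\,\mu\,w_1\log_2w_1 .
\]
\end{corollary}

For $\mu=1$ and fixed $\theta$, the required number of players is of order $\sqrt{w_1\log w_1}$,
compared with more than $4t^2w_1^2$ under \eqref{eq:KNN}. Our last result shows how little room for
improvement is left in \eqref{eq:main}.

\begin{proposition}\label{prop:converse}
\textnormal{(a)} Let $2w_1<q<W-w_1$ and $\theta\Delta<1/8$. Then there is an integer $s$ with
$|s-q|\le w_1$ such that the nucleolus of $[s;w]$ differs from $\bar w$.

\noindent
\textnormal{(b)} There are weight vectors with arbitrarily large $w_1$ and
$\Delta\ge\frac1{100}\log_2w_1$ such that $x^*\ne\bar w$ for every quota $w_1<q\le W-w_1$.
\end{proposition}

Part~(a) applies to every weight vector. Together with Prop.~\ref{prop:main} it shows that, up to a
factor of order $\log w_1$, the number $\theta\Delta$ decides whether $x^*=\bar w$ holds at all
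quotas near a non-extreme $q$.\footnote{The change of quota in (a) cannot be avoided. The game
$[6;2,\dots,2,1,1]$ with $k\ge5$ heavy players has $\theta\Delta=3/(k+1)$. If each heavy player
receives $a$, the coalitions of weight 6 receive $3a$ or $1-(k-2)a$, and this forces $x^*=\bar w$.}
It also shows that the square root in Cor.~\ref{cor:dense} is needed. For even $n$, the weights
$w_1,w_1-1,\dots,w_1-n+1$ satisfy the divisibility assumption and have $\Delta<n^2/(2w_1)$, so (a)
applies to non-extreme quotas with $\theta n^2\le w_1/4$.

Part~(b) shows that the logarithmic factor is really there. Under simple majority rule these games
have $\theta\ge1/3$. So Prop.~\ref{prop:main} becomes false, for arbitrarily large $w_1$, if $10^4$
is replaced by $1/300$.

\section*{Mathematical Appendix}

\noindent
\textbf{Proof of Lemma~\ref{lem:criterion}.}
At $\bar w$, the coalitions of weight $q$ have excess $1-\bar q>0$, and all other coalitions have a
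smaller excess.

(a) Let $x\ne\bar w$ be an imputation and apply \eqref{eq:star} to $c=x-\bar w$. The resulting
coalition has $e(S,x)=1-\bar q-c(S)>1-\bar q$.

(b) If there is no such lottery, then $(\bar q,\dots,\bar q)$ can be strictly separated from the
convex hull of the incidence vectors of the coalitions of weight $q$. So some $y\in\R^n$ has
$y(S)>\bar q\,y(N)$ whenever $w(S)=q$. The vector $c=y-y(N)\bar w$ satisfies $c(N)=0$, and $c(S)>0$
for all these $S$. For small $\eps>0$, the vector $\bar w+\eps c$ is thus an imputation whose largest
excess is below $1-\bar q$. Hence $x^*\ne\bar w$. \hfill$\square$

\bigskip

\noindent
\textbf{Proof of Proposition~\ref{prop:types}.}
Write $M=w_1$. Let $M=a_1>\dots>a_t$ be the distinct weights, and let $m_k$ be the number of players
of type $k$, that is, of weight $a_k$.

\smallskip
\emph{Step 1: For every $y\in\R^t$ with $a\cdot y\in\Z$ there is $z\in\Z^t$ with $a\cdot z=a\cdot y$
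and $\Vert z-y\Vert_\infty\le M/2$.}

Put $g_k=\gcd(a_1,\dots,a_k)$, and $e_k=g_{k-1}/g_k$ for $k\ge2$. Then $g_t=1$ and
$e_2\cdots e_t=M$. We choose $z_t,z_{t-1},\dots,z_2$ in turn, maintaining that $g_k$ divides
$s_k=a\cdot y-\sum_{l>k}a_lz_l$. This is true for $k=t$. To pass from $k$ to $k-1$ we need
$a_kz_k\equiv s_k\pmod{g_{k-1}}$. Since $\gcd(a_k,g_{k-1})=g_k$ divides $s_k$, the solutions $z_k$
form a residue class modulo $e_k$.

If $e_k\ge2$, we take a solution with $|z_k-y_k|\le e_k/2\le M/2$. If $e_k=1$, we take
$z_k\in\{\lfloor y_k\rfloor,\lceil y_k\rceil\}$, so that $|z_k-y_k|<1\le M/2$. We make this choice
so that the running sum of the terms $a_l(z_l-y_l)$ with $e_l=1$ stays in $[-M/2,M/2]$. This is
possible because the two candidates for the new sum enclose the old sum and differ by less than $M$.

Finally, $z_1=s_1/M$ is an integer, and $a\cdot z=a\cdot y$. The sum of the factors $e_k\ge2$ is at
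most their product $M$. Therefore
\[
M|z_1-y_1|=\Big|\sum_{k\ge2}a_k(z_k-y_k)\Big|\le\frac M2+(M-1)\frac M2=\frac{M^2}2 .
\]

\smallskip
\emph{Step 2: Condition \eqref{eq:types} implies \eqref{eq:star}.}

Let $c\ne0$ with $c(N)=0$. Let $\bar c_k$ be the average of $c$ over the players of type $k$, and put
$p_k=\bar q\,m_k$. Then $a\cdot p=q$, $\bar c\cdot p=0$ and
$\min\{p_k,m_k-p_k\}\ge\theta m^\circ$. Given integers $0\le z_k\le m_k$, form $S(z)$ by taking from
each type $k$ the $z_k$ players with the smallest $c_i$. Then $w(S(z))=a\cdot z$ and
$c(S(z))\le\bar c\cdot z$.

Suppose first that $\bar c=0$. Step~1 with $y=p$ gives $z$ with $a\cdot z=q$ and
$|z_k-p_k|\le M/2\le M-1<\theta m^\circ$. So $0<z_k<m_k$ for all $k$. As $c$ is non-constant on some
type, $c(S(z))<0$.

Now suppose that $\bar c\ne0$. Since $\bar c\cdot p=0<a\cdot p$, the vector $\bar c$ is not a
multiple of $a$. Let $u^*$ maximize $\bar c\cdot u$ over
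\[
K=\{u\in\R^t: a\cdot u=0,\ \Vert u\Vert_\infty\le M/2\}.
\]
Then $\bar c\cdot u^*>0$. By \eqref{eq:types} there is $\eps>0$ with $M+\eps M/2<\theta m^\circ+1$.
Step~1 with $y=p-(1+\eps)u^*$ gives an integer vector $z=p-(1+\eps)u^*+u$ with $u\in K$. We have
$|z_k-p_k|<\theta m^\circ+1$, so $-1<z_k<m_k+1$ and hence $0\le z_k\le m_k$. Moreover, $a\cdot z=q$
and $c(S(z))\le\bar c\cdot z\le-\eps\,\bar c\cdot u^*<0$.

\smallskip
\emph{Step 3: Sharpness.}

Take $k(M-1)$ players of weight $M$, equally many of weight 1, and $q=M^2-1$. Then
$\theta=\bar q=1/k$ and $\theta m^\circ=M-1$. A coalition of weight $q$ consists of $M-1-j$ heavy and
$M-1+jM$ light players for some integer $j\ge0$. The value $j=1$ occurs because
$2M-1\le3(M-1)$. Starting from $\bar w$, take a small $\eps>0$ from each heavy player and give
$\eps$ to each light one. This lowers the excess of such a coalition by $\eps j(M+1)$. So no excess
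exceeds $1-\bar q$, and fewer coalitions attain this value than at $\bar w$. Hence $x^*\ne\bar w$.
\hfill$\square$

\bigskip

\noindent
\textbf{Proof of Lemma~\ref{lem:residues}.}
The case $d=1$ is trivial, so let $d\ge2$. We work in $\Z_d=\Z/d\Z$ and write $\Sigma_d(R)$ for the
image of $\Sigma(R)$. For non-empty $X\subseteq\Z_d$ and $a\in\Z$ put
\[
f_X(a)=\frac{|(X+a)\setminus X|}{|X|}.
\]

\emph{Step 1: If $Q$ contains each player independently with probability $\eta>0$, then}
\begin{equation}\label{eq:boundary}
\E\sum_{i\in N}f_{\Sigma_d(Q)}(w_i)\le\frac{\log_2d}{\eta}.
\end{equation}

Let $X=\Sigma_d(Q)$ and $r_i=|\Sigma_d(Q\cup\{i\})|/|\Sigma_d(Q\setminus\{i\})|\in[1,2]$. If
$i\notin Q$, then $f_X(w_i)=r_i-1$. If $i\in Q$, then $\Sigma_d(Q\setminus\{i\})+w_i\subseteq X$,
and so $f_X(w_i)\le1-1/r_i\le r_i-1$. In both cases $f_X(w_i)\le\log_2r_i$.

Theorem~1.2 of \cite{GMR} states the following. Let $A_1,\dots,A_k$, $k\ge2$, be finite non-empty
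sets in a commutative semigroup, let $A=A_1+\dots+A_k$, and let $A^{(i)}$ be the sum with $A_i$
omitted. Then $|A|^{k-1}\le\prod_i|A^{(i)}|$. For the sets $\{0,w_i\}\subseteq\Z_d$ with $i\in Q$
this gives $\prod_{i\in Q}r_i\le|X|\le d$, which is trivially true for $|Q|\le1$ as well. Since
$r_i$ is independent of the event $i\in Q$, we obtain
\[
\eta\,\E\sum_{i\in N}\log_2r_i=\E\sum_{i\in Q}\log_2r_i\le\log_2d .
\]

\smallskip
\emph{Step 2: Let $X_1,X_2,X_3\subseteq\Z_d$ be non-empty, and let $p$ be the distribution of the
sum of independent uniform elements of these sets. Then, for $a\in\Z$ and $f_k=f_{X_k}(a)$,}
\begin{equation}\label{eq:smooth}
\sum_{x\in\Z_d}\Big(\sqrt{p(x)}-\sqrt{p(x-a)}\Big)^2\le f_1f_2+f_1f_3+f_2f_3
\le\frac{(f_1+f_2+f_3)^2}3 .
\end{equation}

This is the discrete version of the bound from \cite{BCG}. Only the first inequality needs proof.
Write $\psi(u,u')=(\sqrt u-\sqrt{u'})^2$. This function on $\R_{\ge0}^2$ is positively homogeneous,
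and it is subadditive by the Cauchy--Schwarz inequality.

We first consider three intervals in $\Z$, of lengths $\lambda_1\ge\lambda_2\ge\lambda_3\ge1$. For
$x\in\Z$ let $P(x)$ count the integer triples with $0\le y_k<\lambda_k$ and $y_1+y_2+y_3=x$, and put
$D(x)=P(x)-P(x-1)$. Then $D(x)-D(x-1)$ is the coefficient of $\xi^x$ in
\[
(1-\xi^{\lambda_1})(1-\xi^{\lambda_2})(1+\xi+\dots+\xi^{\lambda_3-1}).
\]
This coefficient is at most 1 because $\lambda_3\le\lambda_1+\lambda_2$. So if $D(x)=D>0$, then
$D(x-l)\ge D-l$ for all $l\ge0$, and $P(x)\ge D+(D-1)+\dots+1$. It follows that
\[
P(x)+P(x-1)\ge D(x)^2 .
\]
The same holds if $D(x)<0$, as $P$ is symmetric about the midpoint of its support. Hence
$\psi(P(x),P(x-1))\le1$ for all $x$. Since $P$ vanishes outside
$[0,\lambda_1+\lambda_2+\lambda_3-3]$, we get
\begin{equation}\label{eq:intervals}
\sum_{x\in\Z}\psi\big(P(x),P(x-1)\big)\le\lambda_1+\lambda_2+\lambda_3 .
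\end{equation}

Now partition each $X_k$ into pieces of two kinds: the complete cosets of the subgroup generated by
$a$ that it contains, and the maximal runs $\{x,x+a,\dots,x+(\lambda-1)a\}$ in the remaining cosets.
The number of runs is $b_k=f_k|X_k|$. The function $|X_1||X_2||X_3|\,p(x)$ counts the triples in
$X_1\times X_2\times X_3$ with sum $x$. It is the sum of the corresponding counting functions for
all triples of pieces, and by subadditivity we may bound their contributions separately.

If one of three pieces is a complete coset, their counting function is invariant under translation
by $a$ and contributes 0. For three runs, it is obtained by summing $P$ over the fibers of a map
$\Z\to\Z_d$, $x\mapsto x_0+xa$. By subadditivity and \eqref{eq:intervals}, it contributes at most the
total length of the three runs. Altogether,
\[
|X_1||X_2||X_3|\sum_{x\in\Z_d}\psi\big(p(x),p(x-a)\big)\le|X_1|b_2b_3+b_1|X_2|b_3+b_1b_2|X_3| ,
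\]
which is \eqref{eq:smooth}.

\smallskip
\emph{Step 3: Conclusion.}

Assign each member of $R$ independently and uniformly to one of three sets $R_1,R_2,R_3$. Let
$X_k=\Sigma_d(R_k)$ and define $p$ as in Step~2. Its support is $\Sigma_d(R)$. For $0\le j<d$ put
\[
\nu_j=\frac1d\Big|\sum_{x\in\Z_d}\sqrt{p(x)}\,e^{2\pi\mathrm ijx/d}\Big|^2 .
\]
Parseval's identity gives $\sum_j\nu_j=1$, and the Cauchy--Schwarz inequality gives
$\nu_0\le|\Sigma_d(R)|/d=1-\delta_d(R)$. Again by Parseval's identity, the left-hand side of
\eqref{eq:smooth} equals
\[
\sum_j4\nu_j\sin^2(\pi ja/d)\ \ge\ 16\sum_j\nu_j\di{ja/d}^2\ \ge\ 16\Big(\sum_j\nu_j\di{ja/d}\Big)^2 .
\]
We take square roots, put $a=w_i$, and sum over all players. By the definition of $\Delta$,
\[
\delta_d(R)\,\Delta\le\sum_{j=1}^{d-1}\nu_j\sum_{i\in N}\di{jw_i/d}
\le\frac1{4\sqrt3}\sum_{k=1}^3\sum_{i\in N}f_{X_k}(w_i).
\]
Each $R_k$ contains each player independently with probability $\rho/3$. By \eqref{eq:boundary},
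the right-hand side therefore has expectation at most $9\log_2d/(4\sqrt3\,\rho)$. The claim follows
from $9/(4\sqrt3)<4/3$. \hfill$\square$

\bigskip

\noindent
\textbf{Proof of Proposition~\ref{prop:main}.}
We verify \eqref{eq:star}. Passing to complements and replacing $c$ by $-c$ shows that
\eqref{eq:star} holds for $q$ if and only if it holds for $W-q$. So we may assume
$q=\theta W\le W/2$. Fix $c\ne0$ with $c(N)=0$, scaled so that its positive entries sum to 1 and its
negative entries to $-1$. Put $\tau=\theta/16$. By \eqref{eq:main} and \eqref{eq:Deltabounds},
\begin{equation}\label{eq:tau}
\tau\Delta\ge625\log_2w_1\qquad\text{and}\qquad\tau W\ge625\,w_1 .
\end{equation}

\emph{Step 1: There is a coalition $T$ with $w(T)\le W/8$ and $\sum_{i\in T}|c_i|\le\theta/2$ such
that $\Sigma(T)$ contains every integer in $[\tau W/2,\,3\tau W/4]$.}

For a coalition $S$, let $h(S)=w(S)+1-|\Sigma(S)|$ be the number of integers in $[0,w(S)]$ that are
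missing from $\Sigma(S)$. Suppose that a player $i$ joins $S$. In every residue class modulo $w_i$
that meets $\Sigma(S)$, adding $w_i$ to the largest element of $\Sigma(S)$ in that class produces a
new sum. So $h$ grows by at most $w_i\,\delta_{w_i}(S)$. Since $\delta_d$ cannot increase when
players are added,
\begin{equation}\label{eq:gaps}
h(S)\le w(R)+\sum_{i\in S\setminus R}w_i\,\delta_{w_i}(R)\qquad\text{for all }R\subseteq S .
\end{equation}

Independently for each player, put the player into $T_1$ with probability $\tau$, into $T_2$ with
probability $\tau$, and into neither otherwise. Let $T=T_1\cup T_2$. Form $R\subseteq T_1$ by keeping
each member independently with probability $1/20$. Lemma~\ref{lem:residues} with $\rho=\tau/20$ and
\eqref{eq:tau} give
\[
\E\,\delta_{w_i}(R)\le\frac{4\cdot20}{3\cdot625}<\frac1{20}\qquad\text{for all }i\in N.
\]
Conditional on $R$, a player outside $R$ belongs to $T_1$ with probability
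$(\tau-\rho)/(1-\rho)\le\tau$. So \eqref{eq:gaps} yields
$\E\,h(T_1)\le\rho W+\tau W/20=\tau W/10$. The same bound holds for $T_2$.

Each $w(T_k)$ has mean $\tau W$ and variance at most $\tau Ww_1$, and $\sum_{i\in T}|c_i|$ has mean
$4\tau=\theta/4$. Consider the three requirements
\[
h(T_1)+h(T_2)\le\frac{\tau W}2,\qquad
\max_{k=1,2}|w(T_k)-\tau W|\le\frac{\tau W}4,\qquad
\sum_{i\in T}|c_i|\le\frac\theta2 .
\]
By the inequalities of Markov and Chebyshev and by \eqref{eq:tau}, they fail with probabilities at
most $2/5$, $32/625$ and $1/2$. These sum to less than 1, so we can fix $T_1$ and $T_2$ that satisfy
all three. Then $w(T)\le5\tau W/2\le W/8$.

Let $s$ be an integer in $[\tau W/2,3\tau W/4]$. Then $s\le w(T_k)$ for $k=1,2$. So among the $s+1$
integers $0\le u\le s$, at most $h(T_1)$ have $u\notin\Sigma(T_1)$, and at most $h(T_2)$ have
$s-u\notin\Sigma(T_2)$. Since $h(T_1)+h(T_2)\le s$, some $u$ remains, and $s\in\Sigma(T)$.

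\smallskip
\emph{Step 2: A coalition of weight $q$ on which $c$ is negative.}

Let $\gamma^+$ and $-\gamma^-$ be the sums of the positive and of the negative entries of $c$ on
$T$, so that $\gamma^++\gamma^-\le\theta/2$. Put $N^-=\{i\notin T:c_i<0\}$ and
$N^+=\{i\notin T:c_i\ge0\}$. Then $c(N^-)=-1+\gamma^-$ and $c(N^+)\le1$. Let $q'=q-5\tau W/8$, so
that $3q/4\le q'\le W/2$. We claim that the polytope
\[
Y=\Big\{y\in[0,1]^{N\setminus T}:\sum_{i\notin T}w_iy_i=q'\Big\}
\]
contains a point with $\sum_ic_iy_i\le-3\theta/4+\gamma^-$.

\begin{description}
\item[\textnormal{Case 1}] $w(N^-)\ge q'$. Let $\lambda=q'/w(N^-)\in[3\theta/4,1]$. Take
$y_i=\lambda$ on $N^-$ and $y_i=0$ on $N^+$. Then
$\sum_ic_iy_i=-\lambda+\lambda\gamma^-\le-3\theta/4+\gamma^-$.

\item[\textnormal{Case 2}] $w(N^-)<q'$. Since $w(N\setminus T)\ge7W/8>q'$, we have
\[
0<\lambda:=\frac{q'-w(N^-)}{w(N^+)}\le\frac{q'}{w(N\setminus T)}\le\frac47 .
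\]
Take $y_i=1$ on $N^-$ and $y_i=\lambda$ on $N^+$. Then
$\sum_ic_iy_i\le-3/7+\gamma^-\le-3\theta/4+\gamma^-$.
\end{description}

The minimum of $\sum_ic_iy_i$ over $Y$ is attained at a vertex, and a vertex has at most one
fractional coordinate. Round this coordinate to 0 or 1 in a direction that does not increase the
sum. We obtain a coalition $A\subseteq N\setminus T$ with $|w(A)-q'|\le w_1$ and
$c(A)\le-3\theta/4+\gamma^-$.

The integer $q-w(A)$ differs from $5\tau W/8$ by at most $w_1\le\tau W/8$. By Step~1 it equals
$w(B)$ for some $B\subseteq T$. So $S=A\cup B$ has weight $q$, and
\[
c(S)\le-\frac{3\theta}4+\gamma^-+\gamma^+\le-\frac\theta4<0 .
\]
This proves \eqref{eq:star}. \hfill$\square$

\bigskip

\noindent
\textbf{Proof of Corollary~\ref{cor:dense}.}
Take a fraction $j/d$ from \eqref{eq:Delta} in lowest terms and put $\sigma=n/(16\mu w_1)$. At least
$n/2$ players have $\di{jw_i/d}>0$. The condition $0<\di{jw_i/d}\le\sigma$ confines $w_i$ to at most
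$2\sigma d$ residue classes modulo $d$. Each class contains the weights of at most
$\mu\lceil w_1/d\rceil\le2\mu w_1/d$ players. So the condition holds for at most
$4\sigma\mu w_1=n/4$ players, and at least $n/4$ players have $\di{jw_i/d}>\sigma$. Hence
$\Delta\ge n\sigma/4$. The second claim now follows from Prop.~\ref{prop:main}. \hfill$\square$

\bigskip

\noindent
\textbf{Proof of Proposition~\ref{prop:converse}.}
(a) Let $\mathcal S=\{S\subseteq N:|w(S)-q|\le w_1\}$ and suppose that the claim is false. By
Lemma~\ref{lem:criterion}(b), for every weight $s$ that occurs in $\mathcal S$ there is a lottery
over the coalitions of weight $s$ that includes each player with probability $s/W$. We derive a
contradiction from this property and from $w_1<q<W-w_1$. Both are preserved if we pass to
complements and replace $q$ by $W-q$. So we may assume $q=\theta W$.

Let $\alpha=j/d$ attain the minimum in \eqref{eq:Delta}, and let $k_i$ be an integer nearest to
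$\alpha w_i$. Let $s$ be a weight that occurs in $\mathcal S$. Every coalition $S$ of this weight has
$\di{\alpha s}\le\sum_{i\in S}\di{\alpha w_i}$. Averaging over the lottery gives
\[
\di{\alpha s}\le\frac sW\,\Delta\le2\theta\Delta<\frac14 .
\]
Let $\kappa(s)$ be the integer nearest to $\alpha s$. If $i\notin S$ and both $S$ and $S\cup\{i\}$
lie in $\mathcal S$, then the integer $\kappa(w(S)+w_i)-\kappa(w(S))$ differs from $\alpha w_i$ by
less than $1/2$. So it equals $k_i$. Thus $k(S)-\kappa(w(S))$ does not change when one player is
added or removed within $\mathcal S$.

Any $S\in\mathcal S$ can be turned into any $S'\in\mathcal S$ by such moves. As long as neither
contains the other, add a member of $S'\setminus S$ if $w(S)\le q$, and remove a member of
$S\setminus S'$ otherwise. Once one contains the other, add or remove the remaining players in any
order. It follows that, on $\mathcal S$, the number $k(S)$ depends only on $w(S)$. Averaging over
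the lotteries once more gives
\begin{equation}\label{eq:proportional}
k(S)=\lambda\,w(S)\quad\text{for all }S\in\mathcal S,\qquad\text{where }\lambda=k(N)/W .
\end{equation}

Fix a player $i$. Collect other players one at a time until their weight first reaches $q-w_1$.
This is possible because $W-w_i>q$. The resulting coalition $S$ has $q-w_1\le w(S)<q$, so both $S$
and $S\cup\{i\}$ lie in $\mathcal S$. By \eqref{eq:proportional}, $k_i=\lambda w_i$. As this holds
for all $i$ and the weights are coprime, $\lambda$ is an integer. But $1\le\alpha w_1\le w_1-1$
implies $1\le k_1\le w_1-1$, so $0<\lambda<1$. This is a contradiction.

\smallskip
(b) Let $r$ be large and let $M$ be a prime with $4^r<M<2\cdot4^r$. Draw $b_1,\dots,b_r$
independently and uniformly from $\{1,\dots,M\}$. Each non-trivial combination of the $b_i$ with
coefficients in $\{-1,0,1\}$ vanishes modulo $M$ with probability $1/M$. So the $2^r$ subset sums
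are distinct modulo $M$, except with probability at most $(3/4)^r$. For $1\le j<M$ and $M\ge80$,
\[
\E\,e^{-40\di{jb_i/M}}\le\frac1M\Big(1+2\sum_{x\ge1}e^{-40x/M}\Big)\le\frac1M+\frac1{20}\le\frac1{16}.
\]
By Markov's inequality, $\sum_i\di{jb_i/M}\le r/40$ has probability at most $(e/16)^r$. The
probability that this happens for some $j$ is at most $2(e/4)^r$. For large $r$ we can therefore fix
$b_1,\dots,b_r$ with distinct subset sums modulo $M$ and
\begin{equation}\label{eq:spread}
\sum_{i=1}^r\di{jb_i/M}>\frac r{40}\qquad\text{for all }1\le j<M .
\end{equation}
In particular, $b_i<M$ for all $i$.

Take $r$ heavy players of weight $M$ and $r$ light players of weights $b_1,\dots,b_r$. These weights
are coprime, and $w_1=M$. Let $\alpha$ be any fraction from \eqref{eq:Delta}, and let $j$ be an
integer nearest to $\alpha M$. Then $1\le j<M$. The heavy players contribute $r|\alpha M-j|$ to
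$\sum_i\di{\alpha w_i}$. The light players contribute at least $\sum_i\di{jb_i/M}-r|\alpha M-j|$.
So \eqref{eq:spread} gives
\[
\Delta\ge\frac r{40}\ge\frac{2r+1}{100}\ge\frac{\log_2w_1}{100}.
\]

Finally, let $w_1<q\le W-w_1$, and let $s$ be the smallest weight of a winning coalition. Then
$[q;w]$ and $[s;w]$ are the same game, and $w_1<s<q+w_1\le W$. Since the subset sums of the $b_i$
are distinct modulo $M$, all coalitions of weight $s$ contain the same light players. Any lottery
over these coalitions thus includes a given light player with probability 0 or 1, and not with
probability $s/W$. By Lemma~\ref{lem:criterion}(b), $x^*\ne\bar w$. \hfill$\square$

\end{document}
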